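# Polynomial and Logarithmic Delay Margins of Ill-Conditioned Linear Plants over Multiple Communication Links

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider a networked control system (NCS) in which every sensor and every actuator has its own link, with an unknown time-varying delay and no time stamps. For the unstable plant $\dot x=ax+Bv$ with a known invertible matrix $B$, the largest tolerable delay is related to the condition number $\kappa=\rho(|B||B^{-1}|)$. In fixed dimension, it is of order $1/\kappa$ for decoupling feedback and of order $1/\sqrt\kappa$ for the best finite-dimensional linear time-invariant controller. For two sensors and two actuators, the optimum over all deterministic causal controllers is of order $(\log\log\kappa)^2/\log\kappa$ as $\kappa\to\infty$, and a linear periodic controller attains it. More generally, every minimal linear plant of fixed order with bounded poles has a periodic controller whose delay margin is at least inverse polylogarithmic in the Hankel condition number. The optimal exponent is left open beyond the two-channel case.

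## I. INTRODUCTION

When the sensors and actuators of a plant use separate communication links, the controller never receives a consistent sample of the state. Its commands also take effect at different times. Transmission delay, sampling jitter, packet loss and mis-ordering can all be described by one bounded time-varying delay per link. Three questions then arise for such a networked control system (NCS):

- How large may the delays be for a given controller?
- How much is gained by redesigning the controller?
- Which limit can no controller overcome?

The first question has been studied extensively. Hybrid models are used in [3], and input-output methods in [4, 5, 6]. Nonlinear systems over multiple links are treated by the Lyapunov–Krasovskii method in [2]. Delavar, Tavassoli and Beheshti [1] improve that analysis by using element-wise absolute values. For a feedback linearized two-joint arm, they still certify a control cycle of less than a millisecond. A sufficient condition cannot tell whether such a small value is due to the analysis, the controller or the plant.

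For the other two questions, the delay margin of linear time-invariant (LTI) controllers is bounded in terms of unstable poles and zeros in [7, 8]. Periodic controllers remove this limit when the unknown delay is constant [9]. It is also classical that inverse-based control of an ill-conditioned plant is sensitive to independent gain errors [10]. We are not aware of matching bounds that relate the margin for time-varying delays to conditioning.

In this work, the three questions are studied for the plant $\dot x=ax+Bv$. Its poles are fixed and it has no zeros, so only the coupling between the links varies. The answers depend on the Bauer–Skeel condition number $\kappa=\rho(|B||B^{-1}|)$ [11]. For two channels they are of the orders

$$\frac1\kappa,\qquad \frac1{\sqrt\kappa},\qquad \frac{(\log\log\kappa)^2}{\log\kappa}$$

for decoupling feedback, LTI controllers and all deterministic causal controllers, respectively. The first two orders hold in every fixed dimension. Thus ill-conditioning drives the margin of every controller to zero in the two-channel case, but most of the loss suffered by LTI controllers is avoidable. The periodic construction also gives an inverse polylogarithmic margin for all minimal linear plants.

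The proofs draw on three ideas from elsewhere. The impossibility proof uses a time-shift ambiguity familiar from clock synchronization [13]. The nested schedule of the periodic controller is related to multigrid cycles and to the multiscale gradient method of [14]. The LTI bound uses the conformal mapping method of [15].

*Notation*: The symbol $|\cdot|$ denotes the element-wise absolute value, and inequalities between matrices are element-wise. The Euclidean norm and its induced norm are $\|\cdot\|$, and $\rho$ is the spectral radius. We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$, and $f\lesssim_n g$ if $c$ may depend on $n$. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

## II. NETWORK INDUCED DELAYS

The plant has the state $x\in\mathbb R^n$ and $q$ scalar sensors. The controller receives $y$ and sends $u$:

$$\dot x=Ax+Bv,\qquad y_j(t)=[Cx(t-d^s_j(t))]_j,\qquad v_l(t)=u_l(t-d^a_l(t)).\tag{1}$$

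*Assumption 1*: The delays are arbitrary Borel functions with values in $[0,r]$. The controller knows $A,B,C$ and $r$ exactly, but it does not know the delays.

Before time zero, $u=0$ and $x(t)=e^{At}x_0$. A controller is any deterministic rule that produces a locally bounded Borel signal $u$, with $u(t)$ depending only on $y$ over $[0,t]$.

*Definition 1*: A controller *tolerates* $r$ if there is a class $\mathcal{KL}$ function $\beta$ such that $\|x(t)\|\le\beta(\|x_0\|,t)$ for all $x_0$ and all delays in Assumption 1. An *LTI controller* is finite-dimensional and proper. For it we also require internal stability: for all such delays and all initial histories, the plant and controller states tend to zero.

Most of the results concern the following plants.

*Assumption 2*: $A=aI$ with $a>0$, $C=I$, and $B\in\mathbb R^{n\times n}$ is invertible, with $n\ge2$.

Let $r_{\rm dec}\le r_{\rm lti}\le r_{\rm all}$ be the suprema of the values of $r$ tolerated by, respectively, a decoupling law $u=-gB^{-1}y$ with $g\in\mathbb R$, an LTI controller, and any controller. We put

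$$\kappa=\rho(|B||B^{-1}|)\ge1,\qquad \lambda=\log(20\kappa).$$

*Remark 1*: Suppose that all sensors share one delay, or that all actuators do. The law $u=-2aB^{-1}y$ then gives $n$ scalar equations, in the coordinates $B^{-1}x$ or $x$ respectively. Its margin does not depend on $B$. The limits below arise only when both sides use separate links.

In the proofs, time is scaled so that $a=1$. The three margins and $\kappa$ are unchanged when rows or columns of $B$ are permuted or multiplied by nonzero numbers.

For a nonnegative matrix $N$, the infimum of $\|DND^{-1}\|$ over positive diagonal $D$ equals $\rho(N)$ [16]. Apply this to the matrix with off-diagonal blocks $|B|$ and $|B^{-1}|$ and zero diagonal blocks, whose spectral radius is $\sqrt\kappa$. It gives a scaling of $B$ for which

$$\big\||B|\big\|\le\sqrt{2\kappa},\qquad \big\||B^{-1}|\big\|\le\sqrt{2\kappa}.\tag{2}$$

We also need a sampled form of the plant under Assumption 2. The variable $p=B^{-1}x$ satisfies $\dot p=p+v$. Let $u_k$ be a sequence of commands with $u_{-1}=0$. Suppose that each $v_l$ equals $[u_{k-1}]_l$ or $[u_k]_l$ on $[kh,kh+h/2)$, and that $v=u_k$ on $[kh+h/2,(k+1)h)$. Define

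$$z_k=p(kh)+u_{k-1},\qquad \Delta_k=u_k-u_{k-1}.$$

Thus $z_k$ is the velocity of $p$ just before $kh$. Integration gives

$$x(kh-s)+Bu_{k-1}=e^{-s}Bz_k,\qquad 0\le s\le h/2,\tag{3a}$$

$$z_{k+1}=e^h(z_k+G_k\Delta_k).\tag{3b}$$

Here $G_k$ is diagonal, with entries in $[e^{-h/2},1]$. If actuator $l$ switches once, at time $kh+d$, then its entry is $e^{-d}$.

## III. MAIN RESULTS

We begin with a limit that applies to every controller. If the sensors are nearly parallel, some directions of the state can be measured only while the sensor signals are almost at rest. A correction in such a direction disturbs these signals, and bringing them to rest again takes many transmissions.

*Theorem 1*: Under Assumptions 1 and 2, $a\,r_{\rm all}\le9$. If moreover $|B_{jl}-1|\le\delta\le1/256$ for all $j,l$, then

$$a\,r_{\rm all}\lesssim\frac{(\log\log(1/\delta))^2}{\log(1/\delta)}.\tag{4}$$

*Proof*: Fix a controller and let $h=2r/3$. Sensor $j$ is sampled once in $[kh-h/2,kh]$, and the controller sees this value during $[kh,(k+1)h)$. Actuator $l$ switches to the $l$th element of $u_k=u(kh)$ once in $[kh,kh+h/2]$. All delays are at most $r$.

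Replace $z_k$ by $e^{-kh}z_k$ and $\Delta_k$ by $e^{-kh-h/4}\Delta_k$. By (3), the loop becomes

$$w_k=S_kBz_k,\qquad z_{k+1}=z_k+G_k\Delta_k,\tag{5}$$

where $\Delta_k$ is a fixed function of the observations $w_0,\dots,w_k$. The entries of the diagonal gains $S_k,G_k$ can be chosen freely in $[e^{-h/4},e^{h/4}]$. A finite solution of (5), together with its gains, is called a *run*. Runs with the same observations receive the same command. Put $\eta=\min(h,1)/100$.

*Step 1: Spreading a run.* Multiply all states and actuator gains of a run by $\gamma$, and divide all its sensor gains by $\gamma$. The observations do not change. Physically, this is a shift of the whole trajectory in time.

Consider a run with $\|z_k\|_1\ge W$ whose gain $S_k$ has not yet been chosen. Set $S_k=I$ and apply all factors $\gamma$ between $1$ and $1\pm\eta W/\|z_k\|_1$. We call this *spreading*. It produces runs with equal observations whose final states fill a segment. The segment starts at $z_k$, is parallel to $z_k$, and has length $\eta W$ in $\|\cdot\|_1$.

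We choose the plus sign if the product of the factors already applied to the run is at most one, and the minus sign otherwise. This product then stays in $[e^{-2\eta},e^{2\eta}]$. Hence all later spreadings together change any gain by a factor in $[e^{-4\eta},e^{4\eta}]$. Every gain below lies in $[e^{-13\eta},e^{13\eta}]$ when it is first chosen. Since $17\eta\le h/4$, all runs remain admissible.

Suppose that, for some $\omega<h$ and infinitely many $k$, there is a run with $\|z_0\|_1\le2$ and $\|z_k\|_1\ge e^{-\omega k}$. By (3a),

$$x(kh)-x(kh-h/2)=(1-e^{-h/2})e^{kh}Bz_k.$$

This is unbounded over a bounded set of initial states, so the controller does not tolerate $r$.

For the first claim, start from $\|z_0\|_1=1$, spread at every step and take $G_k=I$. One endpoint of the translated segment has norm at least $\eta W/2$, and we continue with that run. For $r\ge9$ this gives $\omega=\log200<6\le h$.

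*Step 2: Weak segments.* Let $\sigma(z)$ be the sum of the elements of $z$, so that $|[Bz]_j-\sigma(z)|\le\delta\|z\|_1$. Call $z$ *weak* if $|\sigma(z)|\le\sqrt\delta\|z\|_1$. For all $j$,

$$|[Bz]_j|\le2\sqrt\delta\|z\|_1\quad\text{if $z$ is weak},\qquad |[Bz]_j|\ge\tfrac12|\sigma(z)|\quad\text{otherwise}.\tag{6}$$

A *$W$-segment* at time $k$ is a family of runs with equal observations before time $k$ whose final states are $z+t\nu$, $0\le t\le1$, where

$$\|z\|_1\ge W,\qquad \nu\text{ is weak},\qquad \|\nu\|_1=\eta W.$$

It is *hidden* if the observations at time $k$ are also equal.

Every $W$-segment yields a hidden $W$-segment at the same time. If $z$ is weak, we spread the run that ends at $z$. Otherwise (6) gives $|[Bz]_j|\ge\sqrt\delta W/2$ and $|[B\nu]_j|\le2\sqrt\delta\eta W$. Sensor gains between $(1+4\eta)^{-1}$ and $(1-4\eta)^{-1}$ then make every observation equal to $Bz$.

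At time zero, we obtain a $1$-segment by taking $\|z\|_1=1$ and $\sigma(\nu)=0$.

*Step 3: Continuing a hidden segment.* Suppose that we have a hidden $W$-segment at time $k$, and let $\Delta$ be its common command. If $\|\Delta\|_1\le\delta^{1/4}W$, take $G_k=I$ and shorten $\nu$. Step 2 gives a hidden $(1-\delta^{1/4})W$-segment at time $k+1$.

Otherwise, use all the actuator gains $1+t'\eta\operatorname{sgn}\Delta_l$ with $0\le t'\le1$. The states at time $k+1$ fill a parallelogram

$$z^\circ+t\nu+t'\xi,\qquad 0\le t,t'\le1,\tag{7}$$

where $\xi=\eta|\Delta|$. It satisfies $D:=\|\xi\|_1=|\sigma(\xi)|\ge\eta\delta^{1/4}W$.

As long as $D\ge2\sqrt\delta W$, we proceed as follows. One of the corners $z^\circ$ and $z^\circ+\xi$, say $z^*$, has $|\sigma(z^*)|\ge D/2$.

- If $z^*$ is weak, then $\|z^*\|_1\ge D/(2\sqrt\delta)\ge W$. Spreading gives a hidden $W$-segment, and we stop.
- Otherwise $|[Bz^*]_j|\ge D/4$ for all $j$. Keep the part of (7) with corner $z^*$ and sides $\nu$ and $\pm\eta\xi$. On this part, $[Bz]_j$ differs from $[Bz^*]_j$ by at most $2\sqrt\delta\eta W+2\eta D\le3\eta D$. Sensor gains between $(1+12\eta)^{-1}$ and $(1-12\eta)^{-1}$ make all observations equal. Apply the next command with unit gains. This gives (7) at the next time, with the same $\nu$ and with $\eta D$ in place of $D$.

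Let $N$ be the largest integer with $\eta^N\delta^{1/4}\ge2\sqrt\delta$. Unless the procedure stops, it can be carried out at the times $k+1,\dots,k+N$. At time $k+N+1$, one of $z^\circ$ and $z^\circ+\nu$ has norm at least $\eta W/2$. A part of this side is an $(\eta W/2)$-segment, and Step 2 applies.

Repeating Step 3 gives the runs required in Step 1, with

$$\omega=\max\Big\{2\delta^{1/4},\ \frac{\log(2/\eta)}{N+1}\Big\}.$$

*Step 4: Choice of $r$.* Let $L=\log(1/\delta)$ and $r=300(\log L)^2/L$. If $r>3/2$, then (4) follows from the first claim. Otherwise $h=200(\log L)^2/L\le1$ and $2/\eta\le L$. Also,

$$N+1>\frac{\log(\delta^{-1/4}/2)}{\log(1/\eta)}\ge\frac{L}{8\log L}.$$

Therefore $\omega\le8(\log L)^2/L<h$, and $r$ is not tolerated. □

*Remark 2*: This proof uses only periodic polling with jitter and delivery in order. It rules out uniform boundedness of the state, and not only convergence.

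We next construct controllers. The following lemma reduces a vector when both the observations and the corrections have relative errors.

Let $H$ have full column rank, with pseudoinverse $H^+$. Let $s_1\ge\dots\ge s_m>0$ and $b\ge1$. Suppose that the right singular vectors of $H$ are divided into $m$ groups, possibly empty, and that the singular values in group $j$ lie in $[s_j/b,s_j]$. Let $\Pi_j$ be the orthogonal projection onto the first $j$ groups, with $\Pi_0=0$. For $0<\varepsilon\le1$, a *step of level $j$* is any transition from $z$ to $z^+$ such that

$$\|w-Hz\|\le\varepsilon\|Hz\|,\qquad \Delta=-\Pi_jH^+w,\qquad \|z^+-z-\Delta\|\le\varepsilon\|\Delta\|.\tag{8}$$

*Lemma 1*: Let $\theta=3\varepsilon b$ and suppose that $16^m\sqrt\theta\le1$. There is a fixed sequence of

$$T=\prod_{j<m}(1+L_j),\qquad L_j=\Big\lceil\frac{2\log(s_j/s_{j+1})}{\log(1/\theta)}\Big\rceil,$$

levels such that, whatever the errors in (8), $\|z_k\|\le16^m\|z_0\|$ for $k\le T$ and $\|z_T\|\le\sqrt\theta\|z_0\|$.

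*Proof*: Since $\|\Pi_jH^+\|\le b/s_j$, a step of level $j$ satisfies

$$\|z^+-(I-\Pi_j)z\|\le\theta\|Hz\|/s_j.\tag{9}$$

Let $\mathcal P_0$ be the empty sequence. Let $\mathcal Q_j$ consist of $\mathcal P_{j-1}$ followed by one step of level $j$. Let $\mathcal P_j$ consist of $L_j$ copies of $\mathcal Q_j$ followed by $\mathcal P_{j-1}$. The required sequence is $\mathcal Q_m$, whose length is $T$.

Define

$$N_j(z)=\|\Pi_jz\|+\|H(I-\Pi_j)z\|/s_j,\qquad c_j=16^{j-1}.$$

We claim that, if $\mathcal P_{j-1}$ takes $z$ to $z'$, then

$$\|Hz'\|\le c_js_jN_j(z),\qquad \|(I-\Pi_{j-1})(z'-z)\|\le c_j\theta N_j(z),\tag{10}$$

and all its iterates lie within $c_jN_j(z)$ of $z$. This is clear for $j=1$.

Assume the claim for $j$ and put $\tau=c_j\theta\le\sqrt\theta/16$. By (9) and (10), $\mathcal Q_j$ takes $z$ to a vector $z''$ with

$$\|\Pi_jz''\|\le\tau N_j(z),\qquad \|(I-\Pi_j)(z''-z)\|\le2\tau N_j(z).\tag{11}$$

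For $j=m$ we have $\Pi_m=I$ and $N_m(z)=\|z\|$, so this proves the lemma.

For $j<m$, let $z^i$ be the result of $i$ copies of $\mathcal Q_j$. Let $\alpha_i$ and $\beta_i$ be the two terms of $N_j(z^i)$. Put $g=s_{j+1}/s_j$ and $N=N_{j+1}(z^0)$. Then $\alpha_0\le N$ and $\beta_0\le gN$. Since $\|H(I-\Pi_j)\|\le s_{j+1}$, (11) gives

$$\alpha_{i+1}\le\tau(\alpha_i+\beta_i),\qquad \beta_{i+1}\le\beta_i+2\tau g(\alpha_i+\beta_i).$$

We have $g(L_j+1)\le g(2+\log(1/g))\le2$ and $\tau\le1/16$. Induction on $i\le L_j$ therefore gives

$$\alpha_i\le(\tau^i+g)N,\qquad \beta_i\le2gN,\qquad \sum_{k\le i}(\alpha_k+\beta_k)\le8N.$$

Since $\tau^{L_j}\le g$, we obtain $N_j(z^{L_j})\le4gN$. The final copy of $\mathcal P_{j-1}$ thus ends at a vector $z'$ with $\|Hz'\|\le4c_js_{j+1}N$. Summing the second inequalities in (10) and (11) gives $\|(I-\Pi_j)(z'-z^0)\|\le16\tau N$.

Finally, $\|z^i-z^0\|\le\alpha_i+\alpha_0+16\tau N\le4N$. Every other iterate lies within $c_jN_j(z^i)\le4c_jN$ of some $z^i$. This proves the claim for $j+1$. □

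*Theorem 2*: There are constants $c_n>0$ and an absolute constant $c>0$ with the following property. Under Assumptions 1 and 2, a linear periodic controller tolerates $r$, with exponential convergence, whenever

$$ar\le\max\Big\{c_n\frac{(\log\lambda)^n}{\lambda^{n-1}},\ e^{-c\sqrt\lambda}\Big\}.\tag{12}$$

*Proof*: Scale $B$ as in (2), so that its extreme singular values have a ratio of at most $2\kappa$. Let $h=2r$, with $r$ small, and hold $u=u_k$ on $[kh,(k+1)h)$. Then (3) applies.

Consider a period that starts with $u_{-1}=0$. For the first $T$ steps, use

$$u_k=u_{k-1}-\Pi_{j(k)}B^{-1}\big(y(kh)+Bu_{k-1}\big),\tag{13}$$

where $j(k)$ is the sequence of Lemma 1 for $H=B$. By (3), the vectors $e^{-kh}z_k$ satisfy (8) with $\varepsilon=r$. Put $\Gamma=16^me^{hT}$. Under the hypothesis of the lemma,

$$\|z_k\|\le\Gamma\|z_0\|\quad(k\le T),\qquad \|z_T\|\le\Gamma\sqrt\theta\|z_0\|.$$

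By (3b), $\|\Delta_k\|\lesssim\Gamma\|z_0\|$, and hence $\|\dot p\|\lesssim\Gamma\|z_0\|$ on $[0,Th]$. The last command $u^*=z_T-p(Th)$ therefore satisfies

$$\|u^*\|\lesssim(1+hT)\Gamma\|z_0\|\le\Gamma^2\|z_0\|.$$

It remains to return the input to zero. Let $J=\lceil1/h\rceil$ and $\gamma=e^{Jh}/(e^{Jh}-1)\le2$. Apply $\gamma u^*$ for $J$ steps and then zero for one step. Since $e^{Jh}(\gamma-1)=\gamma$, (3b) gives

$$z_{T+J+1}=e^{(J+1)h}z_T+e^h\gamma\,(G_T-G_{T+J})u^*.$$

Thus $\|z_{T+J+1}\|\lesssim\|z_T\|+r\|u^*\|\lesssim\Gamma^2\sqrt\theta\|z_0\|$.

At both ends of the period the input is zero, so $z=p$. Consequently, $\|p\|$ is at least halved in each period if

$$16^me^{2rT}\le c_0\,\theta^{-1/4}\tag{14}$$

for a small absolute constant $c_0$. This condition also implies the hypothesis of Lemma 1. Within a period, the state is bounded by a fixed multiple of its initial value. Hence (14) gives exponential convergence, and we verify it in two ways.

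First, take one singular value per group, so that $m=n$, $b=1$ and $\theta=3r$. Let $r=c_n(\log\lambda)^n/\lambda^{n-1}$. For small $c_n$,

$$\log(1/\theta)\ge\tfrac12\log\lambda+\tfrac12\log(1/c_n).$$

Then $T\le(6\lambda/\log\lambda)^{n-1}$ and $rT\le6^{n-1}c_n\log\lambda$. Hence (14) holds if $c_n$ is small enough.

Second, let $r=e^{-\ell}$ with $\ell=c\sqrt\lambda$. Take $b=r^{-1/2}$ and $s_j=\|B\|b^{1-j}$, so that $\theta=3\sqrt r$. For large $c$, we have $m\le1+2\lambda/\ell\le\ell/100$ and $L_j\le3$. Then $2rT\le2r\,4^m\le1$. The left side of (14) is at most $e^{1+0.03\ell}$, and the right side is $3^{-1/4}c_0e^{\ell/8}$. Hence (14) holds if $c$ is large enough. □

For two channels, Theorems 1 and 2 match for every matrix $B$. This is the main result of the paper.

*Corollary 1*: Under Assumptions 1 and 2 with $n=2$,

$$a\,r_{\rm all}\asymp\frac{(\log\lambda)^2}{\lambda},\qquad \lambda=\log(20\kappa).$$

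*Proof*: The lower bound is Theorem 2. For $\kappa<256$, the upper bound follows from $a\,r_{\rm all}\le9$. A direct calculation gives

$$\kappa=\big(\sqrt{|B_{11}B_{22}|}+\sqrt{|B_{12}B_{21}|}\big)^2\big/\,|\det B|.\tag{15}$$

If $\kappa>2$, the two products are therefore nonzero and have the same sign. By scaling rows and columns, and exchanging the columns if necessary, $B$ becomes

$$B_\delta=\begin{bmatrix}1+\delta&1-\delta\\1-\delta&1+\delta\end{bmatrix},\qquad 0<\delta<1.\tag{16}$$

By (15), $\delta=1/\kappa$. Thus (4) applies for $\kappa\ge256$. □

Lemma 1 does not require the errors to be diagonal. This allows Assumption 2 to be removed, at the cost of a larger exponent.

*Theorem 3*: Let $(A,B,C)$ be controllable and observable, of order $n$, with any numbers of sensors and actuators. Let $a>0$ satisfy $a\ge\rho(A)$. Let $\kappa_H$ be the ratio of the largest to the smallest nonzero singular value of the block Hankel matrix $[C(A/a)^{i+j}B]_{0\le i,j<n}$. Under Assumption 1, a linear periodic controller tolerates $r$, with exponential convergence, whenever

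$$ar\le c_n\,(\log(20\kappa_H))^{-n(n-1)},$$

where $c_n>0$ depends only on $n$.

*Proof*: Take $a=1$. Choose coordinates in which $\mathcal C=[B,AB,\dots,A^{n-1}B]$ satisfies $\mathcal C\mathcal C^T=I$. The observability matrix $H$ then has the condition number $\kappa_H$.

By the Cayley–Hamilton theorem, $A\mathcal C=\mathcal C(F\otimes I)$ and $HA=(F^T\otimes I)H$, where the companion matrix $F$ satisfies $\|F\|\lesssim_n1$. Hence $\|A\|\lesssim_n1$, $\|B\|\le1$ and $He^{At}=(e^{F^Tt}\otimes I)H$. Moreover,

$$e^{At}=\sum_{k<n}f_k(t)A^k,\qquad |f_k(t)-t^k/k!|\lesssim_n|t|^n\quad(|t|\le1).$$

For all $\tau$ below a positive constant depending on $n$, the $n\times n$ matrices

$$\big[f_k(i\tau)\big]_{i,k},\qquad \Big[\int_{i\tau}^{(i+1)\tau}f_k(-t)\,dt\Big]_{i,k},\qquad 0\le i,k<n,\tag{17}$$

have inverses of norm $\lesssim_n\tau^{-n}$. To see this, divide column $k$ by $\tau^k$ and by $\tau^{k+1}$, respectively. The resulting matrices converge as $\tau\to0$, uniformly in the plant. Their limits are invertible because a nonzero polynomial of degree below $n$ cannot have $n$ zeros.

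We use the variable $z=e^{-At}x$ during a period of length at most one. This variable is constant when $v=0$. Suppose that $2r\le\tau$. A step starts at a time $t_0$, lasts $(2n+1)\tau$, and has three parts.

First, keep $u=0$ and read $y(t_0+i\tau)$ for $0\le i<n$. Each sample differs from its undelayed value by an error $\lesssim_n r\|Hz\|$. Invert the first matrix in (17) and multiply by $e^{-F^Tt_0}\otimes I$. This gives an estimate $w$ with $\|w-Hz\|\lesssim_n r\tau^{-n}\|Hz\|$.

Second, compute $\Delta$ from (8). Starting at $t_1=t_0+n\tau$, send $n$ constant inputs, each for a time $\tau$. Since $\Delta=e^{-At_1}\mathcal C(\mathcal C^Te^{At_1}\Delta)$, the second matrix in (17) gives inputs of size $\lesssim_n\tau^{-n}\|\Delta\|$ whose undelayed effect on $z$ is $\Delta$. The signals $v$ and $u$ differ only on $n+1$ intervals of length $r$. The resulting error is $\lesssim_n r\tau^{-n}\|\Delta\|$.

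Third, send zero for a time $\tau$. This makes $v=0$ on the interval of length $r$ before the next step.

These operations realize (8) with $\varepsilon\lesssim_n r\tau^{-n}$. Apply Lemma 1 with $m=n$ and $b=1$. Fix $\theta$, depending only on $n$, such that $16^n\sqrt\theta\le1$ and $e^{\|A\|}\sqrt\theta\le1/2$. Then $T\le(\log(20\kappa_H))^{n-1}$.

Choose $\tau$ as a small multiple of $1/T$, and $r$ as a small multiple of $\tau^n$, with factors depending only on $n$. The $T$ steps then take at most one time unit and at least halve $\|x\|$. The intermediate states are bounded by a fixed multiple of the initial state, so repeating the period gives exponential convergence. □

*Remark 3*: The same controller locally exponentially stabilizes any continuously differentiable nonlinear plant with this linearization. Over one period, the nonlinear and linear solutions differ by $o(\|x_0\|)$, uniformly in the delays.

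We now turn to LTI controllers. The next lemma shows that mis-ordering of commands, combined with sequential polling of the sensors, imitates an element-wise error in $CB$.

*Lemma 2*: Let $\rho(A)\le1$, let $\mu$ be the degree of the minimal polynomial of $A$, and let $0<h\le1$. Suppose that an LTI controller with direct feedthrough $K$ tolerates $2h$. There is $c_\mu>0$, depending only on $\mu$, such that every real matrix $E$ with $|E|\le c_\mu(h/q)|CB|$ satisfies

$$\rho(EK)\le2.\tag{18}$$

Under Assumption 2 with $a=1$, it also satisfies

$$\rho(EB^{-1}D^{-1})\le1/h,\qquad D=\operatorname{diag}(e^{t_j}),\quad t_j=\frac{(2j-1)h}{2q}.\tag{19}$$

*Proof*: Sample sensor $j$ at $kh+t_j$. Show the vector $y_k$ of these samples to the controller during $[(k+1)h,(k+2)h)$. During $[kh,(k+1)h)$, let each actuator alternate between its elements of $u_k=u(kh)$ and $u_{k-1}$, with the same pattern in every period. All delays are at most $2h$.

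The samples and $x((k+1)h)$ depend on finitely many integrals of each pattern. By Lyapunov's convexity theorem, the integrals of any $[0,1]$-valued function are attained by an indicator function. We may therefore calculate with

$$v_l(kh+t)=[u_{k-1}]_l+\pi_l(t)[u_k-u_{k-1}]_l,\qquad 0\le\pi_l\le1.$$

Let $\chi$ be the minimal polynomial of $A$. Fix a smooth function $\phi$ that is supported in $(-1,1)$ and equals $t^{\mu-1}/(\mu-1)!$ near zero. With $\tau=h/(2q)$, put

$$\phi_j(t)=2c_\mu\tau^\mu\phi\big((t-t_j)/\tau\big),\qquad \psi_j=\chi(d/dt)\phi_j.$$

The supports are disjoint, and $|\psi_j|\le1/2$ if $c_\mu$ is small.

The matrix $X(s)=\chi(s)(sI-A)^{-1}$ is a polynomial with leading term $s^{\mu-1}I$. The state response to the input $\psi_je_l$, where $e_l$ is the $l$th unit vector, is $X(d/dt)\phi_jBe_l$. It vanishes outside the support of $\phi_j$ and equals $c_\mu(h/q)Be_l$ at $t_j$.

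Now take $\pi_l=1/2+\sum_j\Theta_{jl}\psi_j$ with $|\Theta_{jl}|\le1$. The sampled state equation does not depend on $\Theta$. The output $y_k$ acquires the additional term $E(u_k-u_{k-1})$, and every $E$ in the statement can be obtained in this way.

Each sampled loop is time-invariant. It has no eigenvalue outside the closed unit disk, since such an eigenvalue would give a growing solution of (1). For $\Theta=0$, let $P(\zeta)$ be the plant transfer matrix. Let $Q(\zeta)$ be the closed-loop transfer matrix from an additive error in $y_k$ to $u_k$. Then

$$\Psi(\zeta)=(1-\zeta^{-1})EQ(\zeta)$$

is holomorphic for $|\zeta|>1$, and $\zeta\Psi(\zeta)\to EK$ as $\zeta\to\infty$.

If $\Psi(\zeta)$ had a real eigenvalue $\gamma$ with $|\gamma|\ge1$, the loop with the perturbation $E/\gamma$ would have a nonzero solution proportional to $\zeta^k$. Hence the spectrum of $\Psi(\zeta)$ lies in

$$\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$

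Let $f$ be the inverse of the conformal map $w\mapsto2w/(1+w^2)$ from the unit disk onto $\Omega$. Then $f(0)=0$, $f'(0)=1/2$ and $\rho(f(\Psi))<1$.

The spectral radius of a holomorphic matrix function is subharmonic [17]. The maximum principle for $\zeta f(\Psi(\zeta))$, evaluated at infinity, gives (18).

Under Assumption 2, the sampled plant is

$$P(\zeta)=\frac{1+\zeta^{-1}}2\Big(\frac{e^h-1}{\zeta-e^h}D+D-I\Big)B.$$

Its residue at $e^h$ is the invertible matrix $R=\sinh(h)DB$. The closed-loop transfer matrices $PQ$ and $(I+PQ)P$ have no pole at $e^h$. Therefore $Q(e^h)=0$ and $Q'(e^h)=-R^{-1}$.

Apply the maximum principle to $f(\Psi(\zeta))(e^h\zeta-1)/(\zeta-e^h)$. At $\zeta=e^h$ it gives

$$\tfrac12(1-e^{-h})(e^{2h}-1)\,\rho(ER^{-1})\le1.$$

Equivalently, $\rho(EB^{-1}D^{-1})\le1/(e^h-1)$, which implies (19). □

*Theorem 4*: Under Assumptions 1 and 2,

$$\frac1\kappa\lesssim a\,r_{\rm dec}\lesssim\frac{n^2}\kappa,\qquad \frac1{\sqrt\kappa}\lesssim a\,r_{\rm lti}\lesssim\frac n{\sqrt\kappa}.$$

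*Proof*: Rump's theorem [12] gives a real matrix $Z$ such that $B+Z$ is singular and $|Z|\le(3+2\sqrt2)n\kappa^{-1}|B|$. A multiple $F$ of $Z$ therefore satisfies

$$|F|\le|B|,\qquad \rho(FB^{-1})\ge\kappa/(6n).$$

Suppose that an LTI controller tolerates $r>0$. By Theorem 1, $h=r/9\le1$, and Lemma 2 applies with $\mu=1$ and $q=n$. The choice $E=c_1hDF/(3n)$ in (19) gives $h^2\kappa\lesssim n^2$.

For a decoupling law, $K=-gB^{-1}$, and stability without delays requires $g>1$. The choice $E=c_1hF/n$ in (18) gives $h\kappa\lesssim n^2$. This proves both upper bounds.

For the lower bounds, assume (2) and $r\le1$. Use the norm $\|f\|_*^2=\int_0^{t_1}e^t\|f(t)\|^2dt$, with $t_1$ arbitrary. In the estimates below, we omit terms that are bounded by the initial data uniformly in $t_1$ and in the delays.

With $u=-2B^{-1}y$, the loop is $\dot x=-x+e$, where

$$|e(t)|\le2|B||B^{-1}|\int_{t-2r}^t|\dot x(s)|\,ds,\qquad t\ge2r.\tag{20}$$

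This is an element-wise estimate of the kind used in [1]. It gives $\|e\|_*\lesssim r\kappa\|\dot x\|_*\lesssim r\kappa\|e\|_*$. For sufficiently small $r\kappa$, it follows that $\|e\|_*$ is bounded by the initial data. Hence $x$ decays exponentially.

Next, consider the controller $\dot u=-3u-4B^{-1}y$. Put $e^s=y-x$ and $e^a=v-u$. The pairs $(x,Bu)$ and $(p,u)$ satisfy the same stable equation, with the characteristic polynomial $(s+1)^2$ in each channel. The first pair is driven by $(Be^a,-4e^s)$, and the second by $(e^a,-4B^{-1}e^s)$. Thus

$$\|e^s\|_*+\|e^a\|_*\lesssim r\big(\|\dot x\|_*+\|\dot u\|_*\big)\lesssim r\sqrt\kappa\,\big(\|e^s\|_*+\|e^a\|_*\big).$$

For sufficiently small $r\sqrt\kappa$, both $x$ and $u$ decay exponentially. □

## IV. CASE STUDY

We first consider the two-joint arm of [1] in a horizontal plane, linearized at rest in its stretched position. With the joint errors $\vartheta$ and the inertia matrix $M$, the plant and the computed torque law are

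$$\ddot\vartheta=M^{-1}v,\qquad y_j(t)=(\alpha\dot\vartheta_j+\beta\vartheta_j)(t-d_j^s(t)),\qquad u=-My,$$

where $\alpha,\beta>0$. For the link masses $m_1,m_2$ and lengths $a_1,a_2$, formula (15) gives

$$\kappa=\rho(|M^{-1}||M|)=\big(\sqrt{1+\gamma}+\sqrt\gamma\big)^2,\qquad \gamma=\frac{m_2(a_1+a_2)^2}{m_1a_1^2}.$$

The data of [1] give $\kappa\approx8.8$, and $\kappa$ grows linearly with a payload added to $m_2$.

This plant does not satisfy Assumption 2, but (18) applies with $\mu=2$, $CB=\alpha M^{-1}$ and $K=-M$. Since $\rho(A)=0$, the restriction $h\le1$ can be met by a change of the time unit. As in Theorem 4, every tolerated $r$ satisfies $r\lesssim1/(\alpha\kappa)$.

Conversely, the loop can be written as $\ddot\vartheta+\alpha\dot\vartheta+\beta\vartheta=e$. The error $e$ satisfies (20) with $B=M^{-1}$ and with $\alpha\ddot\vartheta+\beta\dot\vartheta$ in place of $\dot x$. The same small-gain argument gives stability for $r\le c(\alpha,\beta)/\kappa$. For fixed gains, the true margin of this linearized loop is therefore inversely proportional to a large payload. No refinement of the analysis can remove that dependence.

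Second, consider two identical unstable units $\dot p=ap+v$ with the nearly parallel sensors $x=B_\delta p$ of (16). Here $\kappa=1/\delta$. The periodic controller first corrects only the sum of the two units, using the gain $\Pi_1B_\delta^{-1}$, all of whose entries are $1/4$. It does so

$$\Big\lceil\frac{2\log\kappa}{\log(1/(3ar))}\Big\rceil$$

times. It then applies $B_\delta^{-1}$ once and returns the input to zero. The margins are compared in Table I. Each entry is both an upper and a lower bound, up to absolute constants, as $\kappa\to\infty$. The constants have not been optimized.

TABLE I. COMPARISON OF CONTROLLER CLASSES FOR THE MATRIX (16)

| Controller class | Order of the largest $ar$ | Result |
|---|---|---|
| Decoupling feedback | $1/\kappa$ | Theorem 4 |
| LTI controllers | $1/\sqrt\kappa$ | Theorem 4 |
| Linear periodic controllers | $(\log\log\kappa)^2/\log\kappa$ | Theorems 1 and 2 |
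| All deterministic causal controllers | $(\log\log\kappa)^2/\log\kappa$ | Corollary 1 |

## V. CONCLUSION

The delay margin of $\dot x=ax+Bv$ over separate sensor and actuator links was related to the Bauer–Skeel condition number of $B$. Its order was determined for decoupling and LTI controllers in every fixed dimension, and for all deterministic causal controllers in dimension two. For general minimal linear plants, periodic control gives a margin that is at least inverse polylogarithmic in the Hankel condition number. The constructions assume an exact model, and their extension to nonlinear plants is local. Whether the exponent $n-1$ in (12) is optimal in the worst case for $n\ge3$ remains open.

## REFERENCES

[1] R. Delavar, B. Tavassoli and M. T. Hamidi Beheshti, "Improved stability analysis of nonlinear networked control systems over multiple communication links," arXiv:1503.00100, 2015.

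[2] B. Tavassoli, "Stability of nonlinear networked control systems over multiple communication links with asynchronous sampling," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] W. P. M. H. Heemels, A. R. Teel, N. van de Wouw and D. Nešić, "Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[4] C.-Y. Kao and A. Rantzer, "Stability analysis of systems with uncertain time-varying delays," *Automatica*, vol. 43, 2007.

[5] M. Cantoni, C.-Y. Kao and M. A. Fabbro, "Integral quadratic constraints for asynchronous sample-and-hold links," arXiv:1912.10323, 2019.

[6] D. Schwarzmann and J. Lunze, "Robust control design for LTI systems with sampling-time jitter," arXiv:2611.17046, 2026.

[7] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, vol. 52, 2007.

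[8] T. Qi, J. Zhu and J. Chen, "Fundamental limits on uncertain delays: When is a delay system stabilizable by LTI controllers?" *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] D. E. Miller and D. E. Davison, "Stabilization in the presence of an uncertain arbitrarily large delay," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[10] S. Skogestad and M. Morari, "Implications of large RGA elements on control performance," *Ind. Eng. Chem. Res.*, vol. 26, 1987.

[11] F. L. Bauer, "Optimally scaled matrices," *Numer. Math.*, vol. 5, 1963.

[12] S. M. Rump, "Ill-conditioned matrices are componentwise near to singularity," *SIAM Review*, vol. 41, 1999.

[13] J. Lundelius and N. Lynch, "An upper and lower bound for clock synchronization," *Information and Control*, vol. 62, 1984.

[14] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, "Big-step-little-step: Efficient gradient methods for objectives with multiple scales," *Proc. Conf. Learning Theory*, 2022.

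[15] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[16] J. Stoer and C. Witzgall, "Transformations by diagonal matrices in a normed space," *Numer. Math.*, vol. 4, 1962.

[17] E. Vesentini, "On the subharmonicity of the spectral radius," *Boll. Un. Mat. Ital.* (4), vol. 1, 1968.
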